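\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}

\title{Order-Optimal Bounds of Validity for Consensus Bifurcations in Balanced Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta, Banavar and Bizyaeva gave an eigenvalue bound for the validity of Lyapunov--Schmidt reduction at the consensus bifurcation of an undirected regular graph. We determine how far this bound can be extended and improved on directed graphs. We treat unbiased, uniformly damped Hopfield and firing rate models with an irreducible doubly stochastic weight matrix. The activations are increasing, have their largest slope, one, at the origin, and may differ between nodes. Let $\sigma$ be the least nonzero singular value of the Jacobian at the bifurcation. We prove that the reduction holds on the whole state space for gains within $\sigma/16$ of the critical one. Conversely, every such network is within $120\sigma$ of another on which it fails at a gain within $40\sigma$. Hence a bound that is uniformly Lipschitz in the weights cannot exceed a constant multiple of $\sigma$ on any network. For $\tanh$ on $n$ nodes, the best radius guaranteed by an eigenvalue gap $\Delta\le1$ has order exactly $\Delta/n$ for large $n$. In particular, we construct weighted networks for which the eigenvalue formula gives an infinite radius, although a stable polarized equilibrium exists at a gain $O(1/n)$ above the bifurcation.
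\end{abstract}

\section{Introduction}

A network of agents with saturating interactions typically leaves its neutral state through a pitchfork bifurcation \cite{BFL}. Lyapunov--Schmidt reduction describes this event by a scalar equation \cite{GS}. To use that description at a given gain, one must know how far from the bifurcation point it still accounts for all equilibria.

Building on \cite{GBB24}, Gupta, Banavar and Bizyaeva \cite{GBB} estimated this distance for Hopfield and firing rate networks. For $\tanh$ dynamics on an undirected regular graph they state a radius that depends on two eigenvalues, with no restriction transverse to the consensus line. Their later second-order bounds \cite{GBB26} do not enlarge it on those graphs. For undirected graphs, the second eigenvalue is also known to govern the appearance of non-consensus equilibria \cite{FA,CBVLM}.

The eigenvalue gap enters \cite{GBB} as the least nonzero singular value $\sigma$ of the Jacobian. On a directed graph the two quantities differ. In this paper we show, for doubly stochastic weights, that the singular value gives a valid bound, that this bound is optimal up to a constant on each network among bounds that tolerate small weight errors, and that the eigenvalue gap can mislead by a factor of order $n$.

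The quantity $\sigma$ is Chatterjee's spectral gap of a nonreversible Markov chain \cite{Ch}. Our use of time-averaged kernels to exploit it follows ideas in \cite{Ch,He}. The closest precedent for our example is due to Mehta and Schulman \cite{MS}. They constructed doubly stochastic matrices with vanishing nontrivial eigenvalues and edge expansion at most $n^{-1/2}$, and a conjectural family with expansion of order $1/n$ appears in \cite{Me}. Poor expansion alone does not break the reduction: the directed cycle has expansion of order $1/n$ and, as we show, an infinite radius. We therefore construct two sets that retain a random walk for order $n$ steps from every starting node.

The paper is arranged as follows. Section~\ref{sec:bg} fixes the setting and recalls the existing bound. Section~\ref{sec:gen} proves bounds of validity on directed networks. Section~\ref{sec:main} proves the converse for every network. Section~\ref{sec:eig} determines what eigenvalues can guarantee, and Section~\ref{sec:disc} concludes.

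\section{Background}\label{sec:bg}

\subsection{Notation and Preliminaries}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\one_U$ for the indicator vector of a set $U$, and $v^\pm$ for the positive and negative parts of a vector. Vector inequalities are entrywise. Let $X=\one^\perp$, and let $Q$ be the orthogonal projection onto $X$.

A \emph{network} is an irreducible doubly stochastic matrix $P\in\R^{n\times n}$ with $n\ge2$. Real weights and self-loops are allowed. Its eigenvalues are $1,\lambda_2,\dots,\lambda_n$. We have $\norm P\le1$, and $L=I-P$ maps $X$ bijectively to itself. With $L^{-1}$ the inverse on $X$, and $v$ ranging over the unit vectors of $X$, set
\begin{align*}
\sigma&=\min_v\norm{Lv}, & \norm P_X&=\max_v\norm{Pv},\\
\tau&=\max_v\ip{v}{L^{-1}v}, & \Delta&=1-\max_{j\ge2}\operatorname{Re}\lambda_j .
\end{align*}
For $\mu>0$ and $z=1/(1+\mu)$, the matrix
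\begin{equation}\label{eq:R}
R_\mu=\mu(\mu I+L)^{-1}=(1-z)\sum_{t\ge0}z^tP^t
\end{equation}
is doubly stochastic and satisfies
\begin{equation}\label{eq:IR}
I-R_\mu=R_\mu L/\mu .
\end{equation}

We use Cheeger's inequality in the following form, obtained by applying \cite[Theorem 1]{MS} to $(M+M^\top)/2$.

\begin{lemma}\label{lem:cheeger}
If $M$ is doubly stochastic and $v\in X$ is a unit vector, then some set $U$ with $0<|U|\le n/2$ satisfies
\[
\ip{\one_U}{(I-M)\one_U}\le|U|\sqrt{2\ip{v}{(I-M)v}} .
\]
\end{lemma}

\subsection{Lyapunov--Schmidt Reduction}

An activation $S(x)=(S_i(x_i))_i$ is \emph{admissible} if each $S_i$ is smooth, $S_i(0)=0$, $S_i'(0)=1$ and $0\le S_i'\le1$. For a gain $u>0$, the Hopfield and firing rate models are
\[
\dot x=-x+uPS(x),\qquad \dot x=-x+S(uPx).
\]
Both have Jacobian $-L$ at $(x,u)=(0,1)$, with kernel $\R\one$ and range $X$. The reduction fixes $\alpha=\one^\top x/\sqrt n$ and solves the component of the equilibrium equation in $X$. For the Hopfield model this is the \emph{range equation}
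\begin{equation}\label{eq:range}
x=uPS(x)+c\one\quad\text{for some }c\in\R .
\end{equation}
The equilibria are the solutions with $c=0$.

\begin{definition}
The reduction is \emph{valid} at $(\alpha,u)$ if the range equation has exactly one solution with $\one^\top x/\sqrt n=\alpha$. The radius $r(P,S)$ is the supremum of those $r$ for which it is valid whenever $u>0$ and $\alpha^2+(u-1)^2<r^2$.
\end{definition}

Uniqueness is what ensures that the reduced equation misses no equilibrium. Existence alone says nothing for $S=\tanh$, since every multiple of $\one$ then solves \eqref{eq:range}.

\begin{lemma}\label{lem:equiv}
The map $x\mapsto uPx$ is a bijection from the solutions of the firing rate range equation at $(\alpha,u)$ to those of \eqref{eq:range} at $(u\alpha,u)$. It preserves equilibria and the spectra of their Jacobians.
\end{lemma}
\begin{proof}
If $x=S(uPx)+c\one$, then $y=uPx$ satisfies $y=uPS(y)+uc\one$. Conversely, such a $y$ gives back $x=S(y)+c\one$. With $D=\diag(S_i'(y_i))$, the Jacobians are $-I+uDP$ and $-I+uPD$.
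\end{proof}

Our positive results hold for all $\alpha$, and our counterexamples to validity have $\alpha=0$. All bounds on the radius therefore apply to both models, and we work with \eqref{eq:range}. For damping $d$ and weight matrix $kP$, as in \cite{GBB}, the bounds are multiplied by $d/k$.

\subsection{The Existing Bound}\label{sec:old}

In this normalization, \cite[Section V]{GBB} states for $\tanh$ on an undirected regular graph the radius
\begin{equation}\label{eq:old}
\frac{\Delta}{\max_{j\ge2}|\lambda_j|},
\end{equation}
together with an arbitrary transverse radius $r_\perp$. For symmetric $P$ this equals $\sigma/\norm P_X$.

The criterion used there requires the variation of the Jacobian on $X$ to stay below $\sigma$. Its evaluation in \cite{GBB} omits saturation. When all $|x_i|$ are large, the variation approaches $\norm P_X\ge1-\sigma$, even at $u=1$. The criterion thus cannot give arbitrary $r_\perp$ when $\sigma<1/2$. Theorem~\ref{thm:tanh} below proves the stated radius by a different argument.

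\section{General Bounds on Directed Networks}\label{sec:gen}

\subsection{Node-dependent activations}

Saturation can be large, but it acts with a known sign. The next lemma shows that $\sigma$ controls even one-sided information about $Lv$.

\begin{lemma}\label{lem:oneside}
If $v\ge0$ is nonzero and has at most $n/2$ nonzero entries, then $\norm{(Lv)^+}>\sigma\norm v/8$.
\end{lemma}
\begin{proof}
Let $R=R_\sigma$. For $w\in X$ we have $\ip{w}{Lw}\ge0$, so $\norm{(\sigma I+L)w}^2\ge2\sigma^2\norm w^2$. Hence $R$ has norm at most $1/\sqrt2$ on $X$. The support condition and Cauchy--Schwarz give $\norm{Qv}^2\ge\norm v^2/2$. Therefore
\[
\norm{Rv}^2\le\norm v^2-\tfrac12\norm{Qv}^2\le\tfrac34\norm v^2 .
\]
Since $R$ is nonnegative, \eqref{eq:IR} gives $0\le v\le Rv+R(Lv)^+/\sigma$. Taking norms yields $\norm{(Lv)^+}\ge(1-\sqrt3/2)\sigma\norm v$, and $1-\sqrt3/2>1/8$.
\end{proof}

\begin{lemma}\label{lem:inv}
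If $0<u\le1+\sigma/16$ and $D$ is diagonal with entries in $[0,1]$, then $I-uQPD$ is invertible on $X$.
\end{lemma}
\begin{proof}
After shrinking $D$ we may take $u=1+\varepsilon$ with $\varepsilon=\sigma/16$. Suppose that $y=uPDy+c\one$ for some nonzero $y\in X$. Replacing $y$ by $-y$ if necessary, assume $c\le0$. Put $U=\{i:y_i>0\}$ and $W=\{i:y_i<0\}$. Both sets are nonempty. Since $-y^-\le Dy\le y^+$,
\begin{equation}\label{eq:pm}
y^++|c|\one_U\le uPy^+,\qquad y^-\le uPy^-+|c|\one_W .
\end{equation}
It follows that
\[
Ly^+\le\varepsilon y^+,\qquad Ly^-\le\varepsilon y^-+|c|\one_W .
\]
By Lemma~\ref{lem:oneside}, the first of these forces $|U|>n/2>|W|$. Summing the first inequality in \eqref{eq:pm} gives
\[
|c|\,|U|\le\varepsilon\one^\top y^+=\varepsilon\one^\top y^-\le\varepsilon\sqrt{|W|}\,\norm{y^-}.
\]
Thus $\norm{c\one_W}\le\varepsilon\norm{y^-}$, and so $\norm{(Ly^-)^+}\le2\varepsilon\norm{y^-}$. This contradicts Lemma~\ref{lem:oneside}.
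\end{proof}

\begin{theorem}\label{thm:gen}
For every network $P$ and admissible $S$, the reduction is valid for all $\alpha\in\R$ and $0<u\le1+\sigma/16$, with a smooth implicit map. In particular, $r(P,S)\ge\sigma/16$.
\end{theorem}
\begin{proof}
Define $G:X\to X$ by $G(y)=y-uQPS(\alpha\one/\sqrt n+y)$. By the mean value theorem in each coordinate, $G(y)-G(y')=(I-uQPD)(y-y')$ for some $D$ as in Lemma~\ref{lem:inv}. The derivative of $G$ has the same form. These operators form a compact set of invertible maps, so their inverses are uniformly bounded. Hence $G$ is an injective local diffeomorphism whose image is open and closed. It has exactly one zero, which is smooth in $(\alpha,u)$ by the implicit function theorem.
\end{proof}

\subsection{The hyperbolic tangent}

For $\tanh$ no constant is lost. A maximum principle confines each solution to a region where a sector inequality holds. The trace estimate at the end of the proof uses the positivity behind the resolvent bounds of Davies and Simon \cite{DS}.

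\begin{theorem}\label{thm:tanh}
Let $P$ be a network and $S=\tanh$. The reduction is valid for all $\alpha\in\R$ and all $u>0$ with $(u-1)(\tau-1)<1$. Consequently, with $1/0=\infty$,
\[
r(P,\tanh)\ge\frac1{(\tau-1)^+}\ge\max\Bigl\{\frac{\sigma}{\norm P_X},\frac\Delta n\Bigr\}.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:gen} we may assume $u>1$. Suppose that $x$ is a nonconstant solution of \eqref{eq:range}. Put $y=\tanh x$ and $\varepsilon=1-1/u$. Then
\[
(Ly)_i=\psi(y_i),\qquad \psi(t)=t-(\artanh t-c)/u .
\]
Here $\psi'\le\varepsilon$, and $\{\psi'>0\}$ is an interval. Since $P$ is stochastic, $\psi(y_{\min})\le0\le\psi(y_{\max})$.

There are no $s<t$ in $[y_{\min},y_{\max}]$ with $\psi(s)>0>\psi(t)$, because $\psi'$ would then take the signs $+,-,+$ in this order. So this interval contains a zero $t_0$ of $\psi$ such that $\psi(t)(t-t_0)\ge0$ throughout it. Together with $\psi'\le\varepsilon$, this gives $\psi(y_i)^2\le\varepsilon\psi(y_i)(y_i-t_0)$. Summing over $i$ and using $\one^\top L=0$,
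\[
\norm{Ly}^2\le\varepsilon\ip{Ly}{y}\le\varepsilon\tau\norm{Ly}^2 .
\]
As $Ly\neq0$, we get $\varepsilon\tau\ge1$, that is, $(u-1)(\tau-1)\ge1$. This proves the first claim.

The identity $L^{-1}-I=PL^{-1}$ gives $\tau-1\le\norm P_X/\sigma$. Also,
\begin{equation}\label{eq:half}
2\ip{Lv}{v}-\norm{Lv}^2=\norm v^2-\norm{Pv}^2\ge0 ,
\end{equation}
so the symmetric part of $L^{-1}$ is positive definite. Its largest eigenvalue $\tau$ is therefore at most its trace, which is $\sum_{j\ge2}\operatorname{Re}(1-\lambda_j)^{-1}\le n/\Delta$.
\end{proof}

For the directed cycle, \eqref{eq:half} is an equality. Thus $\tau=1/2$ and $r(P,\tanh)=\infty$, whereas $\sigma=2\sin(\pi/n)$. On a single network the radius can therefore be far larger than $\sigma$.

\section{Main Results: Optimality on Every Network}\label{sec:main}

We now show that such an improvement never survives weight errors of order $\sigma$. If arbitrary perturbations were allowed, this would just reflect the fact that $\sigma$ is a distance to singularity. Here the perturbed matrix must remain nonnegative and doubly stochastic.

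\begin{lemma}\label{lem:cut}
Let $\mu=20\sigma$. There is a nonempty proper subset $U$ of the nodes such that $\chi=Q\one_U$ satisfies $\ip{\chi}{R_\mu\chi}>\norm\chi^2/3$.
\end{lemma}
\begin{proof}
Take a unit vector $v\in X$ with $\norm{Lv}=\sigma$. By \eqref{eq:IR}, $\ip{v}{(I-R_\mu)v}\le1/20$. Lemma~\ref{lem:cheeger} gives a set with $0<|U|\le n/2$ and $\ip{\chi}{(I-R_\mu)\chi}\le|U|/\sqrt{10}$. Since $\norm\chi^2\ge|U|/2$, the right side is less than $2\norm\chi^2/3$.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $P$ be a network with singular value gap $\sigma$, let $S$ be admissible, and let $\eta>0$. There are a network $P'$ and a gain $u>0$ with
\[
\norm{P'-P}<120\sigma,\qquad|u-1|<40\sigma,
\]
for which the range equation has a solution $x\in X$ with $0<\norm x<\eta$. In particular, $r(P',S)<40\sigma$.
\end{theorem}
\begin{proof}
Take $\mu,U,\chi$ from Lemma~\ref{lem:cut}. Let $\Pi$ be the doubly stochastic matrix that averages a vector over $U$ and over its complement. Then $Q\Pi=\chi\chi^\top/\norm\chi^2$.

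The map $x\mapsto(1+\mu)x-QPS(x)$ on $X$ has the invertible derivative $\mu I+L$ at $0$. For small $s>0$, the equation
\begin{equation}\label{eq:aux}
(1+\mu)x-QPS(x)=s\mu\chi
\end{equation}
thus has a nonzero solution $x=sR_\mu\chi+o(s)$ in $X$. Set
\[
t=\frac{s\mu\norm\chi^2}{\ip{\chi}{S(x)}},\qquad P'=\frac{P+t\Pi}{1+t},\qquad u=\frac{1+t}{1+\mu}.
\]
Since $S(x)=sR_\mu\chi+o(s)$, Lemma~\ref{lem:cut} gives $0<t<3\mu$ for small $s$. Hence $P'$ is a network, $\norm{P'-P}\le2t<120\sigma$ and $|u-1|<2\mu=40\sigma$.

By the choice of $t$, the right side of \eqref{eq:aux} equals $tQ\Pi S(x)$. Therefore $x=uQP'S(x)$. Both $x$ and $0$ solve the range equation for $P'$ at $(0,u)$.
\end{proof}

Because $\eta$ is arbitrary, restricting the transverse radius does not avoid this failure. Define the \emph{robust radius} $r_{\rm rob}(P,S)$ as the supremum of those $r$ such that $r(P',S)\ge r$ for all networks $P'$ with $\norm{P'-P}\le r$.

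\begin{corollary}\label{cor:rob}
For every network $P$ and admissible $S$,
\[
\sigma/17\le r_{\rm rob}(P,S)\le120\sigma .
\]
Moreover, let $B$ be an $\ell$-Lipschitz function on the $n$-node networks, in the spectral norm, with $B\le r(\cdot,S)$. Then $B(P)\le(40+120\ell)\,\sigma(P)$ for every $P$.
\end{corollary}
\begin{proof}
The function $\sigma$ is $1$-Lipschitz. If $\norm{P'-P}\le\sigma/17$, Theorem~\ref{thm:gen} gives $r(P',S)\ge(\sigma-\sigma/17)/16=\sigma/17$. Both upper bounds follow by taking $P'$ from Theorem~\ref{thm:conv}.
\end{proof}

\section{Application to Eigenvalue Bounds}\label{sec:eig}

We next show that the factor $1/n$ in Theorem~\ref{thm:tanh} is necessary. The required network has two long-lived communities that leave no trace in its spectrum.

\subsection{Construction of the network}

\begin{lemma}\label{lem:net}
There is an absolute constant $C_1$ with the following property. For every large $n$ there are a network $P$ with $\lambda_2=\dots=\lambda_n=0$ and a vector $\chi\in\{\pm1\}^n$ such that $\one^\top\chi=o(n)$ and
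\[
\norm{R_\mu\chi-\chi}_\infty\le1/32\quad\text{for }\mu=C_1/n .
\]
\end{lemma}
\begin{proof}
We describe a random walk with two \emph{hubs} of $H$ nodes each, joined by directed paths called \emph{lanes}. The constants in $\lesssim$ and $\asymp$ are absolute. In particular, they do not depend on the integer $K$ introduced below.

\emph{Step 1: excursion laws.} Let $q_t=4^{-t}\binom{2t}{t}$ and $f_t=q_{t-1}-q_t=q_t/(2t-1)$. Then $\sum_{t\ge1}f_tz^t=1-\sqrt{1-z}$ and $q_t\sim(\pi t)^{-1/2}$. The sequence $f_t\asymp t^{-3/2}$ is decreasing, and $\sum_{t\le m}tf_t=mq_m$ by induction.

Fix a large absolute integer $K$, and take $H$ much larger than $K$. Let $m$ be the least integer with $\Lambda:=K/q_m\ge H$. Then $m\ge K$ and
\[
\Lambda=H(1+O(1/m))\asymp K\sqrt m .
\]
Put $q=q_m$, $m_0=\lfloor(\pi/2-1)m\rfloor$ and $F(z)=\sum_{t=1}^mf_tz^t$. Since $1-F$ agrees with $\sqrt{1-z}$ up to degree $m$,
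\[
E(z):=(1-F(z))^2-(1-z)=\sum_{t=m+1}^{2m}e_tz^t,
\]
where $e_t=\sum_{i=t-m}^mf_if_{t-i}$. The $e_t$ decrease and satisfy $e_t\ge(2m+1-t)f_m^2$. Also $E(1)=q^2$ and $E'(1)=1-2mq^2$.

We shall arrange that the time from a visit to hub $i$ until the next visit to a hub, on the event that this is hub $j$, has generating function $T_{ij}(z)$, where
\begin{equation}\label{eq:T}
T(z)=\begin{bmatrix}F(z)&qz^{m_0}\\ z^{-m_0}E(z)/q&F(z)\end{bmatrix}.
\end{equation}
Note that $\det(I-T(z))=1-z$.

\emph{Step 2: lanes.} Let $p$ be a probability vector whose support is an integer interval $[a,b]$ with $a\ge1$. Put $\bar p_j=\sum_{i\ge j}p_i$ and $h_j=p_j/\bar p_j$. The lane of $p$ has nodes $v_1,\dots,v_b$. From $v_j$ the walk moves to a uniform node of the lane's destination hub with probability $h_j$, and otherwise to $v_{j+1}$.

Feed a \emph{main flow} of size $1$ into $v_1$, and a \emph{refill} of size $h_j$ into $v_{j+1}$ for each $j<b$. Every node then carries flow $1$. Call the number of lane nodes visited the \emph{length}. The main flow has length distribution $p$, and the amount of refill of length $s$ is
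\[
\nu_s=\sum_{j=a}^{b-s}h_j\,p_{j+s}/\bar p_{j+1}.
\]
This vanishes for $s>b-a$. Adding the flows through all nodes gives
\begin{equation}\label{eq:count}
\textstyle\sum_s s(p_s+\nu_s)=b .
\end{equation}

All our lanes will satisfy $p_j\le2p_i$ for $a<i\le j\le b$. This implies $\bar p_{j+1}\ge sp_{j+s}/2$ in the sum above. Using $h_{b-s}\le1$ and $h_j\le\log(\bar p_j/\bar p_{j+1})$, we obtain
\begin{equation}\label{eq:nu}
\nu_s\le\frac2s\Bigl(1+\log\frac1{\bar p_{b-s}}\Bigr),\qquad1\le s\le b-a .
\end{equation}
Here $\bar p_{b-s}$ either equals $1$ or is at least the mass of $s$ consecutive interior points of $[a,b]$.

Refill is always drawn from the destination hub. It therefore contributes only to the diagonal of \eqref{eq:T}.

\emph{Step 3: crossing lanes.} From hub 1 to hub 2, use $K$ lanes with $p$ concentrated at $m_0-1$. They need no refill.

From hub 2 to hub 1, consider the decreasing measure $s\mapsto Ke_{s+m_0+1}/q^2$, which has $m$ atoms and mass $K$. Cut it into $K$ consecutive pieces of mass $1$, splitting atoms where needed, and build the lane of each piece. Any $s$ consecutive atoms weigh at least $Ks^2/(8m^2)$. For $K\ge8$, each piece thus has $b-a\le4m/\sqrt K$ and $\bar p_{b-s}\ge(s/m)^2$. By \eqref{eq:nu}, their total refill of length $s$ is zero unless $s<m$ and $s\le4m/\sqrt K$. In that range it is at most
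\begin{align}
\frac{2K}s\Bigl(1+2\log\frac ms\Bigr)&\lesssim(s/m)^{1/3}\Lambda s^{-3/2}\notag\\
&\lesssim K^{-1/6}\Lambda s^{-3/2}.\label{eq:cross}
\end{align}

\emph{Step 4: returning lanes.} Fix a hub $i$. We want the total flow of length $s$ from this hub to itself to be
\[
g_s=\Lambda_if_{s+1}\asymp\Lambda s^{-3/2},\qquad1\le s<m .
\]
Let $\gamma$ be $g$ minus the refill of the crossing lanes that end at hub $i$. Since $\sum_{s<m}sf_{s+1}\asymp\sqrt m$, we can choose $\Lambda_i$ with
\[
\Lambda\le\Lambda_i\le\Lambda(1+O(1/m))
\]
so that $\sum_ss\gamma_s$ is an integer.

While $\gamma$ has mass at least $1$, let $p$ be its rightmost unit of mass. Build the lane of $p$ from hub $i$ to itself, and replace $\gamma$ by $\gamma-p-\nu$. We claim that the following invariant holds: $0\le\gamma\le g$, and for each $s$ below the largest point of the support of $\gamma$, the difference $g_s-\gamma_s$ consists only of refill and is at most $g_s/2$. For large $K$ it holds initially, by \eqref{eq:cross}.

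Assume that it has held so far, and let the new $p$ have support $[a,b]$. The invariant gives the condition on $p$ required in Step 2. If $b\ge3$, the mass of $\gamma$ on $(b/2,b)$ is $\gtrsim\Lambda b^{-1/2}\gtrsim K$. So $a>b/2$, and all new refill has length less than $a$. If $b=2$, the step removes at most $2$ from $\gamma_1\ge g_1/2\ge2$. If $b=1$, there is no refill. It therefore suffices to show that the accumulated refill of each length $s$ is at most $g_s/2$.

Let $N$ be a power of two, and put $\xi=\min\{1,s\Lambda N^{-3/2}\}$. Consider the returning lanes built so far, including the new one, with $N\le b<2N$ and $b-a\ge s$. Their endpoints $b$ are at least $s$ apart, so there are at most $3N/s$ of them. Their main flows have lengths at least $N/2$ and sum to at most $g$, so their number is also $\lesssim\Lambda N^{-1/2}$. Thus there are $\lesssim N\xi/s$ such lanes. Each has $\bar p_{b-s}\gtrsim\xi$. By \eqref{eq:nu}, their refill of length $s$ is $\lesssim N\xi^{5/6}/s^2$. Summing over $N$ on both sides of $(s\Lambda)^{2/3}$ gives a total
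\[
\lesssim(s\Lambda)^{2/3}s^{-2}\lesssim(\sqrt s/\Lambda)^{1/3}g_s\lesssim K^{-1/3}g_s .
\]
With \eqref{eq:cross}, this proves the invariant for a sufficiently large absolute $K$, which we now fix.

By \eqref{eq:count}, each step lowers the integer $\sum_ss\gamma_s$ by a positive integer, so the process stops. At that point $\gamma$ has mass less than $1$, and the invariant forces its support into $\{1\}$. Then $\gamma_1$ is an integer in $[0,1)$. Hence $\gamma=0$, and $g$ has been realized exactly.

\emph{Step 5: the stochastic matrix.} From a node of hub $i$, the walk moves
\begin{itemize}
\item to a uniform node of hub $i$, with probability $f_1$;
\item to the first node of each of the $K$ crossing lanes that leave hub $i$, with probability $1/\Lambda$;
\item along each returning main flow or refill drawn from hub $i$, with probability equal to its size divided by $\Lambda_i$.
\end{itemize}
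These probabilities sum to $F(1)+q=1$, and they realize \eqref{eq:T}. Since $H\le\Lambda\le\Lambda_i$, each lane node has column sum at most $1$. The flow leaving a lane equals the flow entering it, so a node of hub $i$ has column sum
\[
f_1+\frac{\Lambda_i(1-q-f_1)+\Lambda q}{H}\le\frac{\Lambda_i}H=1+O(1/m).
\]

Let \emph{side} $i$ consist of hub $i$ and all lanes ending there. By \eqref{eq:count} and Step 1, the sides have
\[
K(q^{-2}-m-m_0)+o(m)\quad\text{and}\quad K(m+m_0)+o(m)
\]
nodes. Both numbers are $(1+o(1))K\pi m/2$, and their sum is $n_H\sim H^2/K$.

Given $n$, take the largest $H$ with $n_H\le n$, so that $n-n_H=o(n)$. If $n>n_H$, add to side 1 a directed path of $n-n_H$ nodes, whose last node moves to a uniform old node of side 1. The resulting stochastic matrix $P_0$ has column sums at most $1+\delta$, where $\delta=C_0/n$ and $C_0$ is absolute.

The nodes outside the hubs form an acyclic graph. Eliminating them by a Schur complement gives
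\[
\det(I-zP_0)=\det\bigl(I-T(z)\otimes\one\one^\top/H\bigr)=1-z .
\]
So the eigenvalues of $P_0$ are $1,0,\dots,0$.

\emph{Step 6: balancing.} We apply a rank-one correction of Brauer's type \cite{Br}:
\[
P=(1-\delta)P_0+\delta\one\zeta^\top,\qquad \zeta=\frac{\one-(1-\delta)P_0^\top\one}{\delta n}.
\]
Here $\zeta$ is a probability vector and $P$ is doubly stochastic. On $\R^n/\R\one$ it acts as $(1-\delta)P_0$, so its eigenvalues are again $1,0,\dots,0$. A doubly stochastic matrix with a simple eigenvalue $1$ is irreducible. Thus $P$ is a network.

Let $\chi$ be $1$ on side 1 and $-1$ on side 2. By \eqref{eq:R}, $R_\mu$ runs the walk for an independent time $J$ with $\Pr(J\ge t)=z^t$ and mean $1/\mu$. The rank-one term is used during this time with probability at most $\delta/\mu$.

The $P_0$-walk can leave its side only by reaching its hub, making some number of returning excursions, and then entering a crossing lane to the other hub. From any starting node, its exit time $\theta$ therefore satisfies
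\[
\Pr(\theta\le J)=\mathbb E z^\theta\le\frac q{1-F(z)}\le\frac q{\sqrt{1-z}} .
\]
We have $q=O(n^{-1/2})$. For $\mu=C_1/n\le1$, it follows that $\norm{R_\mu\chi-\chi}_\infty=O(C_1^{-1}+C_1^{-1/2})$. A large absolute $C_1$ completes the proof.
\end{proof}

\subsection{Failure of the reduction}

\begin{theorem}\label{thm:eig}
There are absolute constants $C,n_0$ such that the following holds for $S=\tanh$, all $n\ge n_0$ and all $\Delta\in(0,1]$. There is a network $P_\Delta$ with $\lambda_2=\dots=\lambda_n=1-\Delta$ and a gain $u\in(1,1+C\Delta/n]$ at which
\begin{enumerate}
\item[(i)] the range equation has a solution $x\in X$ with $0<\norm x\le C\sqrt\Delta$;
\item[(ii)] there is an exponentially stable equilibrium with $(\frac12+o(1))n$ entries of each sign.
\end{enumerate}
Consequently, the infimum of $r(P,\tanh)$ over $n$-node networks with eigenvalue gap $\Delta$ lies between $\Delta/n$ and $C\Delta/n$.
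\end{theorem}
\begin{proof}
Take $P,\chi,\mu$ from Lemma~\ref{lem:net}, with $L$ and $R_\mu$ referring to this $P$. Set
\[
P_\Delta=I-\Delta L,\quad\varepsilon=\frac{\Delta\mu}2,\quad u=\frac1{1-\varepsilon},\quad\rho=\sqrt{3\varepsilon}.
\]
Define, entrywise,
\[
\Phi(w)=w+\frac1{2\varepsilon}\Bigl(w-\frac{\artanh(\rho w)}{u\rho}\Bigr).
\]
For $x=\artanh(\rho w)$, direct substitution gives
\[
x-uP_\Delta\tanh x=u\rho\Delta\,(\mu I+L)\bigl(w-R_\mu\Phi(w)\bigr).
\]
Thus $x$ solves the range equation if $w-R_\mu\Phi(w)\in\R\one$, and it is an equilibrium if $w=R_\mu\Phi(w)$.

On bounded sets, $\Phi(w)=(3w-w^3)/2+O(\varepsilon)$. The cubic maps $1+e$ to $1-\frac32e^2-\frac12e^3$, and it is odd. On the cube $\Omega=\{w:\norm{w-\chi}_\infty\le1/8\}$ we therefore have, for large $n$,
\begin{equation}\label{eq:box}
\norm{\Phi(w)-\chi}_\infty\le\tfrac1{40},\qquad\norm{R_\mu\Phi(w)-\chi}_\infty\le\tfrac1{16}.
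\end{equation}

For (i), let $w\in\Omega$ and $y=R_\mu\Phi(w)$. Let $c(w)$ be the unique number in $[-2,2]$ with $\sum_i\artanh(\rho(y_i-c(w)))=0$. It depends continuously on $w$ and differs from the mean of $y$ by $O(\varepsilon)$. Since $R_\mu$ preserves means, $|c(w)|\le1/40+o(1)\le1/16$. By \eqref{eq:box}, the map $w\mapsto R_\mu\Phi(w)-c(w)\one$ sends $\Omega$ into itself. Brouwer's theorem gives a fixed point. The corresponding $x$ is a nonzero solution of the range equation in $X$, with $\norm x=O(\rho\sqrt n)=O(\sqrt\Delta)$.

For (ii), the map $w\mapsto R_\mu\Phi(w)$ also has a fixed point in $\Omega$. This gives an equilibrium with the signs of $\chi$. Its Jacobian is $-I+uP_\Delta\diag(1-\rho^2w_i^2)$. Since $|w_i|\ge7/8$,
\[
0<u(1-\rho^2w_i^2)\le\frac{1-2\varepsilon}{1-\varepsilon}<1 .
\]
The second term of the Jacobian thus has spectral radius less than one, which proves stability.

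Finally, (i) gives $r(P_\Delta,\tanh)\le u-1=O(\Delta/n)$. The matching lower bound is Theorem~\ref{thm:tanh}.
\end{proof}

The network $P_\Delta$ has the same eigenvalues as the weighted complete graph $(1-\Delta)I+\Delta\one\one^\top/n$. For both, \eqref{eq:old} evaluates to $\Delta/(1-\Delta)$, which is infinite at $\Delta=1$. By Theorem~\ref{thm:tanh} this radius is valid for the complete graph, whereas the radius of $P_\Delta$ has order $\Delta/n$.

\section{Discussion}\label{sec:disc}

For doubly stochastic weights and $\tanh$ activation, the bound of \cite{GBB} remains true on directed graphs when it is written with singular values. Its eigenvalue form does not, and the best guarantee from the eigenvalue gap has order $\Delta/n$. For all admissible activations, $\sigma$ determines the robust radius of each network up to absolute constants. Larger bounds exist, such as $1/(\tau-1)^+$ for $\tanh$, but they are necessarily sensitive to the weights.

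We have not optimized the constants. The examples use real weights and self-loops, and we make no corresponding claim for unweighted simple digraphs. The proofs also rely on equal row and column sums. Without them the kernel and cokernel of the Jacobian can differ, and the correct order of the radius is not determined here.

\begin{thebibliography}{13}
\bibitem{BFL} A. Bizyaeva, A. Franci, and N. E. Leonard, ``Nonlinear opinion dynamics with tunable sensitivity,'' \emph{IEEE Trans. Automat. Control}, vol. 68, 2023.
\bibitem{GS} M. Golubitsky and D. G. Schaeffer, \emph{Singularities and Groups in Bifurcation Theory}, vol. I. Springer, 1985.
\bibitem{GBB24} P. Gupta, A. Bizyaeva, and R. Banavar, ``Estimates on the domain of validity for Lyapunov--Schmidt reduction,'' arXiv:2406.00066, 2024.
\bibitem{GBB} P. Gupta, R. Banavar, and A. Bizyaeva, ``Bounds of validity for bifurcations of equilibria in a class of networked dynamical systems,'' arXiv:2510.10215, 2025.
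\bibitem{GBB26} P. Gupta, R. Banavar, and A. Bizyaeva, ``Explicit second-order bounds on the domain of validity for Lyapunov--Schmidt reduction,'' arXiv:2609.24717, 2026.
\bibitem{FA} A. Fontan and C. Altafini, ``Multiequilibria analysis for a class of collective decision-making networked systems,'' arXiv:1707.00497, 2017.
\bibitem{CBVLM} A. Couthures, G. Bainier, V. S. Varma, S. Lasaulce, and I.-C. Mor\u{a}rescu, ``From consensus to robust clustering: Multi-agent systems with nonlinear interactions,'' arXiv:2511.21228, 2025.
\bibitem{Ch} S. Chatterjee, ``Spectral gap of nonreversible Markov chains,'' arXiv:2310.10876, 2023.
\bibitem{He} J. Hermon, ``Relaxation times are stationary hitting times of large sets,'' arXiv preprint, 2023.
\bibitem{MS} J. C. Mehta and L. J. Schulman, ``Edge expansion and spectral gap of nonnegative matrices,'' arXiv:1909.12497, 2019.
\bibitem{Me} J. C. Mehta, \emph{Combinatorial and Algebraic Properties of Nonnegative Matrices}. PhD thesis, California Institute of Technology, 2022.
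\bibitem{DS} E. B. Davies and B. Simon, ``Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle,'' \emph{J. Approx. Theory}, vol. 141, 2006.
\bibitem{Br} A. Brauer, ``Limits for the characteristic roots of a matrix. IV: Applications to stochastic matrices,'' \emph{Duke Math. J.}, vol. 19, 1952.
\end{thebibliography}

\end{document}
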